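# Conflict Graphs and Rigorous Explanations for Decision Lists: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees can be explained in polynomial time, whereas computing one rigorous explanation of a decision list (DL) is NP-hard. One difference is that any two paths of a tree contradict each other, while the rules of a list need not. This paper studies how much of that structure is needed. The *conflict graph* of a DL over Boolean features joins two rules when their antecedents contain opposite literals. We prove a dichotomy for every finite set of forbidden induced subgraphs of this graph. If the set contains a forest of paths and subdivided claws, and also the line graph of such a forest, then one abductive explanation (AXp) and one contrastive explanation (CXp) can be computed in quasi-polynomial time, whatever the length of the rules. Otherwise both tasks are NP-hard, and take exponential time under the Exponential Time Hypothesis. The same dichotomy holds for CNF satisfiability. In particular, SAT is solvable in quasi-polynomial time when the conflict graph excludes a fixed induced path.

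## 1 Introduction

Decision lists (DLs) [1] and decision trees (DTs) are both regarded as transparent classifiers, yet their explanations differ sharply in cost. An abductive explanation of a DT takes polynomial time [2]. For DLs, Ignatiev and Marques-Silva [3] proved NP-hardness and turned to SAT solvers. They found the contrast surprising, and closed by asking which models admit efficient explanations. Later work studied numerical parameters, such as the number and length of the rules [4].

A DT is a DL whose rules pairwise contradict each other. This suggests classifying DLs by their *conflict graph*, which records the pairs of rules that do. For CNF formulas, a few conflict graphs are known to be easy.

- Complete graphs give hitting formulas. These are solved by counting [5] and have quasi-polynomial refutations [6].
- Complete bipartite graphs correspond to hypergraph duality [7], which Fredman and Khachiyan solved in quasi-polynomial time [8].
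- Model counting is tractable when the complement of the conflict graph has bounded treewidth [9].

The conflict graph is a weak description of a formula. It does not bound the length of a rule, and it does not record features shared with the same sign. We know of no earlier classification by forbidden induced subgraphs.

This paper gives such a classification for Boolean features and any finite set of forbidden graphs. Each case is either solvable in time $N^{O(\log^5N)}$, where $N$ is the input size, or NP-hard. For one forbidden graph $H$, the first case holds exactly when $H$ is a disjoint union of paths. Under the Exponential Time Hypothesis (ETH), the upper bound cannot in general be made polynomial, by a recent lower bound for duality [10].

The algorithm borrows from work on independent sets. Branching on a vertex whose neighborhood meets many paths is due to Gartland and Lokshtanov [11], and our potential adapts that of Pilipczuk, Pilipczuk and Rzążewski [12]. Such branching does not apply directly to long rules, since each literal may account for few of a rule's neighbors. We use two further steps. The first is an exchange argument that allows a rule to be dropped after branching on certain large parts of it. The second shows that quasi-polynomially many parts, fixed in advance, are enough. It combines the container method of Kleitman and Winston [13] with vertex counters in the spirit of [14]. The two graph families that mark the boundary also occur in other dichotomies [15].

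Section 2 fixes notation. Section 3 states the dichotomy, proves the lower bounds and develops the algorithm. Section 4 supplies its branching strategy and completes the proof. Section 5 concludes.

## 2 Preliminaries

### 2.1 Propositional Satisfiability and Conflict Graphs

A *term* is a set of literals with no complementary pair, read as a conjunction. Partial and total assignments are also treated as terms. Two terms *conflict* if they contain complementary literals. For a set $X$ of variables, $r[X]$ denotes the literals of $r$ on $X$, and $r-X$ denotes the others.

Let $\Phi$ be a family of terms, possibly with repetitions. A *solution* of $\Phi$ is a total assignment that satisfies none of them. Thus solutions are the models of the CNF formula obtained by negating every term. The *conflict graph* $G$ of $\Phi$, and of that formula, has the terms as vertices and the conflicting pairs as edges. We write $\Gamma(z)$ for the set of neighbors of $z$.

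Two vertex sets *touch* if they intersect or are joined by an edge. Otherwise they are *anticomplete*. For $D\subseteq\Phi$, let $\Sigma(D)$ be the set of variables that occur in $D$ with both signs. A term mentioning such a variable has a neighbor in $D$. Hence:

$$\text{if } D,D' \text{ are anticomplete, no term of } D' \text{ mentions a variable of } \Sigma(D). \tag{1}$$

In particular, $\Sigma(D)$ and $\Sigma(D')$ are then disjoint.

**Forbidden patterns.** For a set $\mathbb H$ of graphs, a graph is *$\mathbb H$-free* if no member of $\mathbb H$ is an induced subgraph of it. Take three disjoint paths with $t$ vertices each. Joining their first vertices to a new vertex gives the subdivided claw $S_t$. Joining their first vertices to each other gives its line graph $T_t$.

Let $\mathcal S$ be the class of graphs in which every component is an induced subgraph of some $S_t$. Define $\mathcal T$ in the same way from the graphs $T_t$. The intersection $\mathcal S\cap\mathcal T$ consists of the disjoint unions of paths.

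**Definition 1.** For $t\ge2$, a graph is *$t$-tame* if it does not contain $t$ pairwise anticomplete sets each inducing $S_t$ or $T_t$.

Tameness passes to induced subgraphs.

### 2.2 Decision Lists and Explanations

**Decision lists.** There are $m$ Boolean features and any number of classes. A DL is a sequence of rules "IF $r$ THEN $c$", where the antecedent $r$ is a term. It ends with a default rule, whose antecedent is empty. The prediction $\tau(\mathbf x)$ is the class of the first rule whose antecedent $\mathbf x$ satisfies. The conflict graph of the DL is that of its non-default antecedents.

We write $R$ for the number of rules or terms. The size $N$ is $m+R$ plus the number of literal occurrences.

**Explanations.** Fix an instance $\mathbf v$ with $\tau(\mathbf v)=c$. A set $I$ of features is *sufficient* if $\tau(\mathbf x)=c$ for every $\mathbf x$ that agrees with $\mathbf v$ on $I$. An AXp is a subset-minimal sufficient set. A CXp is a subset-minimal set whose complement is not sufficient [16]. Every AXp meets every CXp. Computing a CXp includes reporting that none exists.

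## 3 Explaining Decision Lists with Restricted Conflicts

**Example 1.** The paths of a DT, written as rules, have a complete conflict graph. If every rule is purely positive or purely negative, and rules of opposite kinds always share a feature, the graph is complete bipartite. If arbitrary purely positive rules are added to the paths of a DT, the graph is a clique plus an independent set, with arbitrary edges between the two. None of these graphs has an induced path on five vertices. All three kinds of list therefore fall under part (a) below. ∎

**Theorem 1.** *Fix a finite set $\mathbb H$ of graphs, and consider DLs over Boolean features with an $\mathbb H$-free conflict graph.*

*(a) If $\mathbb H$ has a member in $\mathcal S$ and a member in $\mathcal T$, possibly the same, then one AXp and one CXp can be computed deterministically in time $N^{O(\log^5N)}$.*

*(b) Otherwise both tasks are NP-hard, even with two classes and at most three literals per rule. Under ETH, neither can be solved in time $2^{o(N)}$.*

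*The same alternatives hold for the satisfiability of CNF formulas with an $\mathbb H$-free conflict graph.*

### 3.1 DL Explainability

We first relate explanations to solutions.

**Proposition 1.** *(i) Deciding whether $\Phi$ has a solution reduces to computing one AXp, or one CXp, of a two-class DL with antecedents $\Phi$.*

*(ii) One AXp or CXp for a prediction $c$ can be computed by deciding the existence of a solution for at most $(m+1)R$ families of size at most $N$. The conflict graph of each family is an induced subgraph of the conflict graph of the rules predicting $c$.*

*Proof.* (i) Let every term predict $\ominus$, let the default rule predict $\oplus$, and take any instance. If its prediction is $\oplus$, it is a solution. Otherwise, $\Phi$ has no solution exactly when the empty set is sufficient. In that case the empty set is the only AXp and there is no CXp. In the opposite case every AXp is nonempty and a CXp exists.

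(ii) A set $I$ is not sufficient exactly when there is a rule $r$ of a class other than $c$, and a point that agrees with $\mathbf v$ on $I$, satisfies $r$, and satisfies no earlier rule of class $c$. Here $r$ may be the default rule.

For each such rule that does not conflict with $\mathbf v[I]$, put $\sigma=r\cup\mathbf v[I]$. Take the earlier antecedents of class $c$, discard those that conflict with $\sigma$, and delete the literals of $\sigma$ from the rest. The required point exists if and only if this family has a solution. The retained antecedents do not conflict on variables of $\sigma$, so their graph is unchanged.

Sufficiency is monotone. Deleting features one at a time therefore yields an AXp or a CXp within $m+1$ sufficiency tests. ∎

**Proposition 2.** *Suppose the finite set $\mathbb H$ has no member in $\mathcal S$, or has no member in $\mathcal T$. Then satisfiability of 3-CNF formulas with an $\mathbb H$-free conflict graph is NP-hard. Under ETH it cannot be decided in time $2^{o(N)}$.*

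*Proof.* Both lower bounds hold for formulas $\psi$ with at most three literals per clause and at most three occurrences per variable [17, 18]. After eliminating pure literals and renaming, each variable occurs once positively and once or twice negatively.

Let $g$ bound the number of vertices of the members of $\mathbb H$. A *chain* from $a$ to $b$ consists of the $g+1$ clauses
$$(\neg a\lor w_1),\ (\neg w_1\lor w_2),\ \dots,\ (\neg w_g\lor b).$$
All auxiliary variables below are fresh. Build a new formula as follows.

1. Replace the positive occurrence of each variable $x$ by $x_0$. Replace the negative ones by $\neg x_1$ and, if there are two, $\neg x_2$.
2. If there is one negative occurrence, add a chain from $x_0$ to $x_1$.
3. If there are two, add the *fork* $(\neg i\lor y),(\neg y\lor o_1),(\neg y\lor o_2)$. Also add chains from $x_0$ to $i$, from $o_1$ to $x_1$, and from $o_2$ to $x_2$.

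The added clauses force $x_0\to x_1$ and $x_0\to x_2$. They hold when all the variables associated with $x$ are equal. Hence the new formula is equisatisfiable with $\psi$.

Its conflict graph consists of the original clauses and the forks, linked by chains. A connected set of at most $g$ vertices contains no whole chain, so it induces a subgraph of a subdivided claw. Thus every induced subgraph on at most $g$ vertices lies in $\mathcal S$. If $\mathbb H$ has no member in $\mathcal S$, the graph is $\mathbb H$-free.

For $\mathcal T$, make two changes. Replace the last clause of each fork by $(\neg y\lor\neg o_1\lor o_2)$. Replace each original clause $(\ell_1\lor\ell_2\lor\ell_3)$ by
$$(p\lor\ell_1),\quad(\neg p\lor q\lor\ell_2),\quad(\neg p\lor\neg q\lor\ell_3).$$
Both changes preserve satisfiability and unsatisfiability. Each modified gadget is a triangle with exactly one chain attached to each vertex. Every induced subgraph on at most $g$ vertices now lies in $\mathcal T$.

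Both constructions have size linear in that of $\psi$. ∎

Propositions 1(i) and 2 prove Theorem 1(b). The next result limits improvements to part (a).

**Proposition 3.** *Under ETH, neither an AXp nor a CXp can be computed in time $N^{o(\sqrt{\log N/\log\log N})}$, even when the conflict graph is complete bipartite.*

*Proof.* Kobayashi, Kurita and Wasa [10] prove this lower bound for deciding whether two hypergraphs are dual. We may assume that each is an antichain and that every edge of one meets every edge of the other. They are then dual exactly when no set meets all edges of the first while containing no edge of the second.

Write the edges of the first as negative terms and those of the second as positive terms. The conflict graph is complete bipartite, and the sets just described are the solutions. Apply Proposition 1(i). ∎

**Decision sets.** A decision set with a default rule and no overlap between different classes can be read as a DL in any order. The lists in Proposition 1(i) are of this kind. So Theorem 1 also holds for these decision sets.

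*Remark 1.* Some restriction on the features is necessary. Over the domain $\{0,1,2\}$, replace the literals $x$ and $\neg x$ by $x\ne0$ and $x\ne1$. This preserves the existence of a solution. Yet all antecedents hold at $(2,\dots,2)$, so no two rules contradict each other.

### 3.2 Explaining DLs by Pivoting and Splitting

It remains to find a solution of a family $\Phi$. Pure literals can be eliminated, which only passes to an induced subgraph. So we assume that $\Sigma(\Phi)$ contains every variable.

The algorithm is directed by a strategy for a game on the conflict graph. Fix a family $\mathcal D$ of subsets of $\Phi$, called *containers*, with $\Phi\in\mathcal D$.

**Definition 2.** A *position* is a pair $(D,V)$ with $V\subseteq D\in\mathcal D$. Play starts at $(\Phi,\Phi)$ and stops when $|D|\le1$. At any other position, a *strategy*, which may depend on the history, makes one of two moves.

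- **Pivot.** It names $z\in V$ and declares certain nonempty subsets of $V$ *large*. Whenever $\Gamma(z)\cap V=A\cup A'$, one of $A,A'$ must be large. The next position is $(D,V\setminus\{z\})$, a *free* step, or $(D,V\setminus A)$ for some large $A$, a *paid* step.
- **Split.** It names pairwise anticomplete nonempty containers $D_1,\dots,D_k\subsetneq D$ that cover $V$. The next position is any $(D_j,V')$ with $V'\subseteq V\cap D_j$. If $k=0$, play stops.

The strategy has *cost* $\kappa$ and *depth* $h$ if every play has at most $\kappa$ paid steps and $h$ splits.

**Proposition 4.** *Given $\mathcal D$ and a strategy of cost $\kappa$ and depth $h$, one can find a solution of $\Phi$, or report that none exists, with $(N|\mathcal D|)^{O(\kappa+1)}R^h$ elementary operations and calls to the strategy.*

*Proof.* A *block* is a set $\Sigma(D)$ with $D\in\mathcal D$, or a set consisting of one variable. Let $b\le|\mathcal D|+N$ be the number of blocks.

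**States.** A *state* $(D,V,\rho,\mathcal B)$ consists of a position, a partial assignment $\rho$, and a set $\mathcal B$ of *banned* terms. A term $r$ is *guarded* if, for every block $X$, at least one of $r[X]$ and $r-X$ is banned. Every state will satisfy two invariants.

- (I1) No term of $V$ conflicts with $\rho$, and each variable of such a term is assigned by $\rho$ or lies in $\Sigma(D)$.
- (I2) Each term of $\Phi\setminus V$ conflicts with $\rho$, or mentions no variable of $\Sigma(D)$, or is guarded.

A state is *live* if some solution of $\Phi$ extends $\rho$, and no such solution satisfies a banned term. The algorithm never tests liveness.

An assignment $\beta$ to $\Sigma(D)$ is *acceptable* if it does not conflict with $\rho$, conflicts with every term of $V$, and contains no banned term. This can be tested directly.

The initial state $(\Phi,\Phi,\emptyset,\emptyset)$ satisfies the invariants. It is live if $\Phi$ has a solution, and its acceptable assignments are exactly the solutions.

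**Exchange.** Consider a live state and a solution $y\supseteq\rho$. We claim the following.

- (E1) The restriction $y[\Sigma(D)]$ is acceptable.
- (E2) Overwriting $y$ by any acceptable $\beta$ gives a solution $y'\supseteq\rho$.

For (E1), $y$ conflicts with each term of $V$, and by (I1) it does so on a variable of $\Sigma(D)$. It contains no banned term because the state is live.

For (E2), $y'$ extends $\rho$ because $\beta$ does not conflict with $\rho$. Put $X=\Sigma(D)$ and suppose $y'$ satisfies $r\in\Phi$. Then $r\notin V$, and $r$ does not conflict with $\rho$. Since $y$ does not satisfy $r$, the term mentions a variable of $X$. By (I2), $r$ is guarded. However, $r[X]\subseteq\beta$ is not banned, by acceptability, and $r-X\subseteq y$ is not banned, by liveness. This is a contradiction.

**The procedure.** At each state, the procedure forms candidate assignments to $\Sigma(D)$ as described below. It returns an acceptable candidate if there is one, and fails otherwise. We show, by induction from the leaves of the recursion, that it does not fail at a live state.

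*End of play.* If $|D|\le1$, then $\Sigma(D)=\emptyset$. The only candidate is the empty assignment. At a live state it is acceptable by (E1).

*Pivot on $z$.* For $q\subseteq z$, let $K(q)$ be the set of terms of $V$ that conflict with $q$. For every block $X$,
$$K(z[X])\cup K(z-X)=\Gamma(z)\cap V.$$
So we can choose $q_X\in\{z[X],\,z-X\}$ with $K(q_X)$ large. Recurse on the paid states
$$(D,\ V\setminus K(q_X),\ \rho\cup q_X,\ \mathcal B),$$
one for each block $X$, and on the free state
$$(D,\ V\setminus\{z\},\ \rho,\ \mathcal B\cup\{q_X: X\text{ a block}\}).$$
The candidates are the assignments they return.

By (I1), $\rho\cup q_X$ is a partial assignment. The invariants hold in the paid states, because the deleted terms are those that conflict with $q_X$. They hold in the free state, because $z$ has become guarded.

Suppose the current state is live. If some solution extending $\rho$ satisfies some $q_X$, the corresponding paid state is live. Otherwise the free state is live. A live child returns an assignment, which by (E2) is the restriction of a solution extending $\rho$. By (E1), it is acceptable at the current state.

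*Split into $D_1,\dots,D_k$.* Let $U$ consist of the variables of $\Sigma(D)$ that are not assigned by $\rho$ and lie in no $\Sigma(D_j)$. No $x\in U$ occurs in $V$ with both signs, since two conflicting terms of $V$ lie in the same $D_j$. So choose a literal $\ell_x$ on $x$ that occurs in no term of $V$.

Extend $\rho$ to $\rho'$ by adding, for each $x\in U$, the literal $\neg\ell_x$ if $\{\ell_x\}$ is banned, and $\ell_x$ otherwise. Let $V_j$ be the set of terms of $V\cap D_j$ that do not conflict with $\rho'$. Recurse on the states $(D_j,V_j,\rho',\mathcal B)$. If they all succeed, with results $\beta_j$, the only candidate is
$$\rho'[\Sigma(D)]\cup\beta_1\cup\dots\cup\beta_k.$$

By (1), a term of $V\cap D_j$ mentions no variable of $\Sigma(D_i)$ for $i\ne j$. This gives (I1) for the children, and (I2) for the terms of $V$. The other terms inherit (I2), since $\Sigma(D_j)\subseteq\Sigma(D)$.

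Suppose the current state is live. Take a solution $y\supseteq\rho$ and process the variables $x\in U$ one at a time. If $\{\ell_x\}$ is banned, $y$ already contains $\neg\ell_x$. Otherwise, if $y$ does not contain $\ell_x$, flip $x$.

Suppose the flipped assignment satisfies a term $r\in\Phi$. Then $\ell_x\in r$, so $r\notin V$, and (I2) shows that $r$ is guarded. As $r[\{x\}]=\{\ell_x\}$ is not banned, $r-\{x\}$ is banned. But the solution $y$ satisfied $r-\{x\}$ before the flip, contradicting liveness. So every flip preserves being a solution.

We obtain a solution extending $\rho'$. All children are therefore live and return acceptable assignments $\beta_j$. Apply (E2) to each child in turn. The sets $\Sigma(D_j)$ are disjoint, so the result is a solution containing $\rho'$ and every $\beta_j$. The candidate is its restriction to $\Sigma(D)$, and is acceptable by (E1).

**Running time.** Every pivot shrinks $V$, so a branch has at most $R$ pivots. Every split shrinks $D$, so it has at most $R$ splits. A branch is determined by the index and block of each paid pivot, and by the child taken at each split. There are thus at most $(Rb+1)^\kappa R^h$ branches. Since $|\mathcal B|\le Rb$, the work at a state is polynomial in $Nb$. ∎

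A simple strategy already extends the complete and complete bipartite cases.

**Proposition 5.** *If the conflict graph has at most $\nu\ge1$ pairwise anticomplete edges, a solution can be found or ruled out in time $N^{O(1+\nu\log R)}$.*

*Proof.* Let $\mathcal D$ consist of $\Phi$ and the singletons. While $G[V]$ has an edge, take a maximal set of pairwise anticomplete edges of $G[V]$. Every edge of $G[V]$ meets $\Gamma(z)$ for one of their at most $2\nu$ ends $z$. Pivot on an end $z$ for which this holds for at least a $1/(2\nu)$ fraction of the edges. Call a set large if it meets at least a $1/(4\nu)$ fraction.

No edge survives more than $O(\nu\log R)$ paid steps. When no edge is left, split into the singletons of $V$. Apply Proposition 4. ∎

## 4 A Strategy for Tame Conflict Graphs

It is tempting to pivot until $G[V]$ has small components, and then split into them. But these components depend on the paid steps, and Proposition 4 needs all containers in advance. We therefore run a shrinking process at two levels. The inner level acts on $V$. The outer level builds the containers while learning very little about $V$.

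Throughout, $G$ is $t$-tame and has $R\ge2$ vertices.

**Legs.** Let $B$ be a connected vertex set. A *leg* of $B$ is an induced path on $t+1$ vertices, disjoint from $B$, in which the first vertex, and no other, has a neighbor in $B$. The following is a standard argument on connecting three vertices.

**Proposition 6.** *If $B$ has three pairwise anticomplete legs, then $B$ and these legs together contain an induced $S_t$ or $T_t$.*

*Proof.* Let the legs be $P_1,P_2,P_3$, with first vertices $x_1,x_2,x_3$. Let $Q$ be a shortest path from $x_1$ to $x_2$ with interior in $B$. Then $Q^*=P_1\cup Q\cup P_2$ is an induced path.

Let $Q'$ be a shortest path in $B\cup\{x_3\}$ from $x_3$ to a vertex $w$ with a neighbor on $Q$. Possibly $w=x_3$. Then $P_3\cup Q'$ is an induced path, disjoint from $Q^*$, with at least $t+1$ vertices and with end $w$. Its only edges to $Q^*$ join $w$ to $Q$.

Let $a$ and $a'$ be the first and last neighbors of $w$ on $Q^*$. If $a=a'$, we get a subdivided claw centered at $a$. If $a,a'$ are adjacent, we get three paths attached to the triangle $waa'$. Otherwise, deleting the vertices strictly between $a$ and $a'$ leaves a subdivided claw centered at $w$. Each branch has at least $t$ vertices, so trimming gives $S_t$ or $T_t$. ∎

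**Buckets.** Let $S$ be a vertex set with $|S|\ge2$. Let $\omega:S\to\{0,\dots,R\}$ be a weight function, and let $W$ be its support.

A *piece* is a connected subset of $S$ with between $2$ and $9t$ vertices. Its weight is the product of the weights of its vertices. Since every vertex of a piece has a neighbor in it:

$$\text{if pieces } P,P' \text{ touch, then } P \text{ meets } \Gamma(z) \text{ for some } z\in P'. \tag{2}$$

A *bucket* $\mathcal P$ is a set of pieces. Let $Z_{\mathcal P}$ be its total weight. Let $f_{\mathcal P}(A)$ be the fraction of that weight on pieces meeting $A$, or $0$ if $Z_{\mathcal P}=0$.

For a list of buckets, let $f(A)$ be the average of $f_{\mathcal P}(A)$, and let $\Psi$ be the average of $\ln(1+Z_{\mathcal P})$. Then $f$ is subadditive, $f(A)=f(A\cap W)$, $f(\emptyset)=0$, and $0\le\Psi=O(t\log R)$.

Put $\delta=2^{-14}t^{-3}$. A *hub* is a vertex $z\in W$ with $f(\Gamma(z))\ge\delta$. To *exhaust* a list of buckets, name the first hub $z$ in a fixed vertex order, and repeat until no hub exists. Each time, an opponent replaces $\omega$ by integer weights $0\le\omega'\le\omega$ in one of two ways.

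- In a *free reply*, $\omega'(z)=0$.
- In a *paid reply*, $\omega'\le\frac34\omega$ on some set $A$ with $f(A)\ge\delta/2$.

No reply increases $\Psi$. A paid reply changes a bucket weight $Z\ge1$ to some $Z'\le Z(1-f_{\mathcal P}(A)/4)$, and so
$$\ln\frac{1+Z}{1+Z'}\ \ge\ \frac{Z-Z'}{1+Z}\ \ge\ \frac{f_{\mathcal P}(A)}8 .$$
It therefore lowers $\Psi$ by at least $\delta/16$. Exhausting a list takes $O(t^4\log R)$ paid replies.

**Proposition 7 (shrinking process).** *There is a deterministic process that exhausts at most three lists of buckets, after which every component of $G[W]$ has at most $\frac34|S|$ vertices. Against any opponent, it receives at most $|S|$ free replies and at most $M=O(t^4\log R)$ paid replies. Each step takes time $R^{O(t)}$.*

*Proof.* The bound on paid replies was just shown. Every free reply shrinks $W$, and there are $R^{O(t)}$ pieces. It remains to choose the lists.

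First consider a list with a single bucket that has at most $t$ pairwise anticomplete members. We claim that exhausting it leaves no member inside $W$. Otherwise, take a maximal pairwise anticomplete set of members inside $W$. They have at most $9t^2$ vertices in total, and every member inside $W$ touches one of them. By (2), one of these vertices $z$ has $f(\Gamma(z))\ge1/(9t^2)$, so it is a hub.

*Stage 1.* Use one bucket, containing all subsets of $S$ that induce $S_t$ or $T_t$. By tameness and the claim, $G[W]$ contains no induced $S_t$ or $T_t$ from the end of this stage on.

*Stage 2.* Use one bucket for each $(a,a')\in S\times S$, consisting of the pieces that contain both $a$ and $a'$. We claim that at the end of this stage:

$$\text{in a component of } G[W] \text{ with an edge, every ball of radius } 4t \text{ has at most } |S|/8 \text{ vertices.} \tag{3}$$

Suppose such a ball $O$ is larger. Every pair from $O$ lies in a piece inside $W$, because $8t+1\le9t$. So its bucket has positive weight.

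Take an auxiliary tree with a center and three branches of $t+2$ edges each. Assign to its nodes independent uniform vertices of $O$. For each edge, draw a piece from the bucket of its two end vertices, with probability proportional to weight.

A drawn piece meets a given set $A$ with probability at most $64f(A)$. Pieces drawn for vertex-disjoint edges are independent. As there is no hub, (2) shows that two such pieces touch with probability less than $9t\cdot64\delta$. The tree has at most $6t$ edges, and $18t^2\cdot576t\cdot\delta<1$. So we can fix an outcome in which the pieces of vertex-disjoint edges are anticomplete.

Denote the pieces along branch $i$, starting at the center, by $P_{i,1},\dots,P_{i,t+2}$. Put
$$B=P_{1,1}\cup P_{2,1}\cup P_{3,1},\qquad Y_i=P_{i,2}\cup\dots\cup P_{i,t+2}.$$
These sets are connected. The sets $Y_i$ are pairwise anticomplete and each meets $B$. For $j\ge3$, the piece $P_{i,j}$ is anticomplete to $B$.

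In $Y_i$, take a shortest path from $P_{i,t+2}$ to a vertex that touches $B$. Its last vertex is its only vertex touching $B$. That vertex lies in $P_{i,2}$, and it is outside $B$, since otherwise its predecessor would touch $B$. Pieces whose second indices differ by at least two are anticomplete, so the path has at least $t+1$ vertices. Its last $t+1$ vertices, in reverse order, form a leg of $B$. The three legs contradict Stage 1, by Proposition 6. This proves (3).

*Stage 3.* If every component of $G[W]$ has at most $\frac34|S|$ vertices, stop. Otherwise let $C$ be the larger component. It has an edge, since $|S|\ge2$.

Fix $v\in C$ and divide $C$ into layers by distance from $v$. These layers remain fixed when weights change. Let $B_i$ be the union of layers $0,\dots,i$. Let $d$ be least with $|B_d|\ge|S|/2$. By (3), $d>4t$.

We first show that layers $d,\dots,d+t-1$ contain at most $|S|/4$ vertices. Take three vertices in these layers, with shortest paths to them from $v$. The segments of these paths in layers $d-t,\dots,d$ are legs of $B_{d-t-1}$. By Proposition 6 and Stage 1, two of them touch. So two of the three vertices are at distance at most $2(2t-1)+1\le4t$. These layers are therefore covered by two balls of radius $4t$, and (3) applies. In particular, $|B_{d+t-1}|\le\frac34|S|$.

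Now use one bucket, containing all legs of $B_{d-1}$ in $C$. It has at most two pairwise anticomplete members. After it is exhausted, none of them lies inside $W$.

No component of the final $G[W]$ meets both $B_d$ and $C\setminus B_{d+t-1}$. Indeed, a shortest path in it between these sets would start in layer $d$, stay above that layer afterwards, and have at least $t+1$ vertices. It would thus begin with a leg of $B_{d-1}$. So every component lies in $B_{d+t-1}$ or in $S\setminus B_d$, and has at most $\frac34|S|$ vertices. ∎

**Containers.** We can now define the strategy.

**Theorem 2.** *Given $t\ge2$ and a family of terms over Boolean variables with a $t$-tame conflict graph, a solution can be found or ruled out deterministically in time $N^{O(t^{12}\log^5N)}$.*

*Proof.* We describe two uses of Proposition 7.

*Inner run.* Let $S$ be a component of $G[V]$ with at least two vertices. Run the shrinking process on $S$, with weight $1$ on the vertices currently in $V$ and $0$ elsewhere. When it names a hub $z$, pivot on $z$, and declare $A\subseteq V$ large if $f(A)\ge\delta/2$. This is a legal pivot by subadditivity.

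Free and paid steps of the game are free and paid replies to the process. The run therefore ends after at most $M$ paid steps. Every component of $G[V\cap S]$ then has at most $\lfloor\frac34|S|\rfloor$ vertices.

*Outer run.* On entering a container $D$ with $|D|\ge2$, start the shrinking process on $D$, with all weights $\omega(u)=|D|$. The strategy itself acts as the opponent. When a hub $z$ is named, it replies as follows.

1. If $z\notin V$, set $\omega(z)=0$. This is a free reply.
2. If $z\in V$, carry out an inner run on the component of $z$ in $G[V]$, unless that component is $\{z\}$. Then replace $\omega(u)$ by $\lfloor\frac34\omega(u)\rfloor$ for every $u\in\Gamma(z)\cap D$. This is a paid reply.

Between replies, the outer weights satisfy:

$$\text{for every } u\in V,\quad \omega(u)\ \ge\ \text{the size of the component of } u \text{ in } G[V]. \tag{4}$$

This holds initially, and deleting vertices from $V$ preserves it. Reply 1 changes no weight on $V$. For reply 2, let $u\in\Gamma(z)$ be still in $V$ afterwards. Before the inner run, $u$ lay in the component $S$ of $z$, so $\omega(u)\ge|S|$. Its component now has at most $\lfloor\frac34|S|\rfloor\le\lfloor\frac34\omega(u)\rfloor$ vertices. This proves (4).

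When the outer run ends, (4) shows that $V$ lies in the support $W$ of $\omega$. The strategy splits into the components of $G[W]$. They are pairwise anticomplete, cover $V$, and have at most $\frac34|D|$ vertices each.

*Cost and depth.* The depth is $h=O(\log R)$. An outer run contains at most $M$ inner runs, each with at most $M$ paid steps. So the cost is $\kappa\le hM^2=O(t^8\log^3R)$.

*Number of containers.* The outer weights depend only on $D$ and on which replies were paid. They do not otherwise depend on $V$ or on the inner runs. A sequence of replies is specified by giving, for each paid reply, the number of free replies before it. So an outer run on $D$ has at most $(R+2)^M$ outcomes, each with at most $R$ components. All outcomes can be listed by trying both replies at every step.

Let $\mathcal D$ be obtained from $\{\Phi\}$ by repeatedly adding the components of all outcomes on members with at least two vertices. This ends after $h$ rounds. The family depends only on $G$, contains every container the strategy can use, and satisfies
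$$\log|\mathcal D|=O(hM\log R)=O(t^4\log^3R).$$
It can be listed in time $2^{O(t^4\log^3R)}$.

By Proposition 4, the logarithm of the total running time is
$$O\big(t^8\log^3R\cdot(t^4\log^3R+\log N)\big)=O(t^{12}\log^6N).\qquad∎$$

*Proof of Theorem 1(a).* Let $\mathbb H$ contain $H_1\in\mathcal S$ and $H_2\in\mathcal T$, each with at most $g$ vertices, and put $t=2g$. Among $t$ pairwise anticomplete induced copies of $S_t$ or $T_t$, some $g$ are of the same kind. Their union contains $H_1$ or $H_2$ as an induced subgraph. Hence every $\mathbb H$-free graph is $t$-tame.

Theorem 2 gives the statement for satisfiability, and Proposition 1(ii) gives it for explanations. Only the rules predicting the class being explained need to have an $\mathbb H$-free conflict graph. ∎

**Enumerating explanations.** The MARCO-like enumeration in [3] produces AXps and CXps together. With the usual joint generation argument [19], it needs no SAT oracle on these lists.

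**Corollary 1.** *In case (a) of Theorem 1, given $K$ explanations (AXps or CXps) of an instance, one can find another explanation of one of the two kinds, or certify that none remains, in time $N^{O(\log^5N)}+(N+K)^{O(\log(N+K))}$.*

*Proof.* Seek a set $I$ that contains no listed AXp and meets every listed CXp. Every AXp meets every CXp, so this asks for a solution of a family with a complete bipartite conflict graph. Proposition 5 applies with $\nu=1$.

Any unlisted AXp is such a set, and so is the complement of any unlisted CXp. If no $I$ exists, the lists are therefore complete. If $I$ is sufficient, reduce it to an AXp. Otherwise reduce its complement to a CXp. In both cases the result is new. ∎

## 5 Conclusions

This paper classifies the cost of explaining DLs over Boolean features, for every class of conflict graphs defined by finitely many forbidden induced subgraphs. Hardness has exactly two sources in this setting: the class contains all of $\mathcal S$, or it contains all of $\mathcal T$. In every other case an AXp and a CXp can be found in quasi-polynomial time. The pairwise conflicts of a DT are thus far more than is needed for a quasi-polynomial bound. The same classification holds for SAT.

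The results are worst-case bounds. The exponent in Theorem 2 is too large for direct use, and no implementation is claimed. Two questions remain open here. The first is which of the quasi-polynomial cases are polynomial; under ETH, Proposition 3 excludes those containing all complete bipartite graphs. The second is whether resolution, and hence a standard SAT solver, can match the exchange argument with proofs of quasi-polynomial size.
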